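# Beam Search without the Future Correction: Monotone Steering of Hidden Markov Models Is Tractable and Contrastive Steering Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Power sampling, products of experts and test-time self-distillation reweight whole responses by a function of model likelihoods. Sampling such a target token by token requires a *future correction*, which is a sum over all continuations. We introduce *hedged beam search*, which allocates its beams to suit a whole family of possible corrections and evaluates none of them. For any model with $D$ prefix features, it obeys an error bound of the form known for sequential Monte Carlo, evaluated at the best linear predictor of the correction, using $O(D)$ times as many beams.

For hidden Markov models we obtain a complete classification. Fix a rule built from likelihoods by products, powers, sums, maxima and minima, and apply it on the models' common support. If the rule is nondecreasing up to a constant factor, its target can be approximately sampled and normalized in polynomial time. Otherwise both tasks are NP-hard. In particular, $\lceil d^{\max(1,\beta)}T/\varepsilon\rceil$ beams sample the power $p^\beta$ of a $d$-state model of length $T$ to total variation error $\varepsilon$, for every real $\beta\ge0$. The contrastive target of test-time self-distillation is NP-hard at every fixed steering strength, even with bounded per-token rewards and balanced contexts. It is tractable when the negative model has a constant number of states.

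## 1 Introduction

A KL-regularized objective has a closed-form optimizer, so in principle a decoder can obtain the result of training by sampling from a known formula. Tan et al. (2026) apply this idea to self-distillation. They run one model with no added context, with a context announcing excellent reasoning, and with a context announcing wrong reasoning. This gives three distributions $p_0,p_+,p_-$ and the target

$$\pi(a)\;\propto\;p_0(a)\left(\frac{p_+(a)}{p_-(a)}\right)^{1/\alpha}.\tag{1}$$

Power sampling (Karan & Du, 2025) has the related target $p_0^\beta$. In both cases the next-token distribution contains a future correction $\zeta$.

Tan et al. regard $\zeta$ as intractable, replace it by one, and run a beam search. Their error bound grows quadratically with the response length. Sequential Monte Carlo (SMC) and backtracking have much stronger guarantees (Rohatgi et al., 2025; Golowich et al., 2026a; Zhu & Lu, 2026). These guarantees assume a value function that approximates $\zeta$, which a training-free method generally lacks. We therefore ask: *which targets can beam search sample without being given the future correction and without learning it?*

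The question is nontrivial even for hidden Markov models (HMMs), a standard abstraction of prompted language models (Xie et al., 2022). Dynamic programming handles products of HMMs with positive integer exponents. It does not handle $p^{1/2}$ or $p^{3/2}$, because a fractional power does not distribute over the sum across hidden paths. The limiting case $p^0$ amounts to counting the words of a nondeterministic automaton, whose approximability was a long-standing problem (Arenas et al., 2021).

Our approach rests on one observation. Suppose that, for *each fixed* continuation, the decoder gives every prefix at least a fixed fraction of the sampling probability that this continuation calls for. Then the same holds for the sum over all continuations, although that sum is never computed. When larger likelihoods are better, such an allocation exists: if a response has large likelihood, one hidden state at the current position accounts for a good part of it, so it suffices to reserve beams for every state. A *small* likelihood constrains all hidden states at once. We show that this difference is exactly the boundary of tractability.

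**Contributions.**

- We introduce hedged beam search and bound its error for arbitrary models. It competes with every value function in a family, without identifying a good one (Theorem 1).
- For HMMs, we prove that a fixed steering rule is tractable if it is monotone up to a constant factor, and NP-hard otherwise (Theorems 2 and 3). To our knowledge, this gives the first polynomial-time sampler for non-integer powers and geometric means of HMMs.
- We locate the difficulty of Eq. 1 in the negative context. The target is NP-hard under both hypotheses used by Tan et al. Our algorithm is exponential only in the number of states of $p_-$, and this dependence is necessary under the exponential time hypothesis (Theorem 4).

## 2 Background

### 2.1 Targets and the Future Correction

We fix the question and omit it from the notation. Responses lie in $\mathcal V^T$, with shorter ones padded. A target is given by a weight $F:\mathcal V^T\to[0,\infty)$ that can be evaluated on complete responses. For a prefix $x$ of length $t$, write

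$$F(x)=\sum_{y\in\mathcal V^{T-t}}F(xy),\qquad Z=F(\varnothing)>0,\qquad \pi_t(x)=F(x)/Z,\qquad \pi=\pi_T .$$

For Eq. 1, put $\gamma=1/\alpha$ and $R=\log(p_+/p_-)$. The weight is $F=p_0e^{\gamma R}$, and the future correction is defined by $F(x)=p_0(x)e^{\gamma R(x)}\zeta(x)$. The target maximizes

$$J(\pi')=\mathbb E_{\pi'}[R]-\alpha D_{\rm KL}(\pi'\,\|\,p_0),$$

and the maximum is $\alpha\log Z$.

The per-token reward is $r_t=\log p_+(a_t\mid a_{<t})-\log p_-(a_t\mid a_{<t})$, taken to be zero on tokens that both models forbid. Tan et al. assume $|r_t|\le r_{\max}$. They call the contexts *balanced* if $r_t$ has conditional mean zero under $p_0$ after every prefix.

### 2.2 Steering Rules

A *steering rule* $\Phi(u_1,\dots,u_m)$ is a finite expression built from its variables and positive rational constants by products, rational powers of either sign, sums, maxima and minima. Applied to models $p_1,\dots,p_m$, it gives the weight

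$$F(a)=\Phi(p_1(a),\dots,p_m(a))$$

on their common support, and $F(a)=0$ elsewhere. We call $\Phi$ *essentially monotone* if

$$\Delta(\Phi)=\sup\{\Phi(u)/\Phi(v):\ u,v\in(0,1]^m,\ u\le v\}<\infty .$$

Products with nonnegative exponents, power means, minima and medians have $\Delta=1$. Eq. 1 has $\Delta=\infty$.

By induction on the expression, $s\mapsto\log\Phi(e^{s_1},\dots,e^{s_m})$ is Lipschitz in the maximum norm. We write $\lambda$ for its Lipschitz constant.

### 2.3 Hidden States

A model $p$ has a *state of dimension $d$ and distortion $\kappa$* if there are vectors $u(x),v(y)\in[0,\infty)^d$ such that

$$\langle u(x),v(y)\rangle\le p(xy)\le\kappa\,\langle u(x),v(y)\rangle\qquad\text{whenever }|x|+|y|=T.\tag{2}$$

The decoder can evaluate $u(x)$. It needs no access to $v$. We let $L$ be an integer such that all nonzero entries of the vectors $u(x)$ lie in $[2^{-L},2^L]$.

A *$d$-state HMM* is a distribution $p(a)=u_0A_{1,a_1}\cdots A_{T,a_T}\mathbf 1$, given by a nonnegative rational row vector $u_0$ and nonnegative rational $d\times d$ matrices that may depend on the position. Its forward vector is a state with $\kappa=1$, and $L$ is polynomial in the input size. Several HMMs can be viewed as one block-diagonal HMM whose initial vector is selected by a context.

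Eq. 2 does not require a Markov structure. For example, it holds for a mixture of $d$ processes, each of which makes prefix and suffix independent up to a factor $\sqrt\kappa$.

## 3 Method

We first describe how to allocate beams when the correction is unknown (Section 3.1). We then give the algorithm and its error bound (Section 3.2). All proofs are in Appendix A.

### 3.1 Covering an Unknown Correction

A *population* is a nonzero function $w:\mathcal V^t\to[0,\infty)$. The weight $w(x)$ is the number of prefixes that the candidate $x$ stands for. Write $\langle w,h\rangle=\sum_xw(x)h(x)$.

An *allocation* assigns to each population $w$ a probability distribution $\rho_w$ on its support. It *covers* a function $h:\mathcal V^t\to[0,\infty)$ *at level $S$* if

$$w(x)h(x)\le S\,\rho_w(x)\,\langle w,h\rangle\qquad\text{for all }w\text{ and }x.\tag{3}$$

A decoder that knew the correction would use $\rho_w\propto wF$, which covers $F$ at level one. The next proposition shows that a single allocation can cover a large family at a moderate level.

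**Proposition 1 (Allocations).**

1. *The functions that an allocation covers at level $S$ are closed under nonnegative linear combinations. In particular, if it covers $x\mapsto F(xy)$ for every suffix $y$, then it covers $x\mapsto F(x)$.*
2. *Let $\phi_1,\dots,\phi_D\ge0$ be features. Let $\rho_w$ be the average of the distributions $w\phi_j/\langle w,\phi_j\rangle$ over those $j$ with $\langle w,\phi_j\rangle>0$, or uniform if there are none. This allocation covers, at level $KD$, every $h$ for which some $\theta\in[0,\infty)^D$ satisfies*
$$\max_j\theta_j\phi_j(x)\le h(x)\le K\sum_j\theta_j\phi_j(x)\qquad\text{for all }x.\tag{4}$$
3. *Let $\psi(x)\in\mathbb R^D$ and $0<\nu\le2$. One polynomial-time allocation covers all the functions $|\langle\theta,\psi(\cdot)\rangle|^\nu$, $\theta\in\mathbb R^D$, at level $4D$.*

Neither allocation depends on $\theta$. In our applications, all information about the future is contained in $\theta$.

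### 3.2 Hedged Beam Search (HBS)

> **Algorithm 1: Hedged Beam Search**
>
> **Input:** a width $N$ and an allocation for each depth.
>
> 1. Set $w_1(x)=1$ for every $x\in\mathcal V$.
> 2. For $t=1,\dots,T-1$:
>    - Draw $N$ independent prefixes from $\rho=\rho_{w_t}$. Let $n(x)$ be the number of copies of $x$.
>    - For each drawn $x$ and each token $b$, set $w_{t+1}(xb)=\dfrac{n(x)\,w_t(x)}{N\rho(x)}$. All other weights are zero.
> 3. Set $\hat Z=\langle w_T,F\rangle$.
> 4. Return $\hat Z$ and a response drawn from $w_TF/\hat Z$. If $\hat Z=0$, return any response.

HBS examines at most $NT|\mathcal V|$ prefixes. It uses no rollouts and evaluates $F$ only on complete responses. Let $\hat\pi$ be the distribution of its output.

**Theorem 1 (Error of Hedged Beam Search).** *Let $F$ be any target.*

*(a) Suppose the allocations cover $x\mapsto F(x)$ at level $S$ at every depth $t<T$. Then*

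$$\hat\pi(a)\ge e^{-ST/N}\pi(a)\ \text{ for all }a,\qquad \mathbb E\hat Z=Z,\qquad \mathbb E\hat Z^2\le e^{ST/N}Z^2 .$$

*Hence, for $0<\varepsilon\le1$, a width $N\ge ST/\varepsilon$ gives $\|\hat\pi-\pi\|_{\rm TV}\le\varepsilon$. A width $N\ge8ST/\varepsilon^2$ gives $|\hat Z-Z|\le\varepsilon Z$ with probability at least $3/4$.*

*(b) In general, let $\mathcal H_t$ be the set of probability distributions on $\mathcal V^t$ that are covered at level $S$. Then*

$$\|\hat\pi-\pi\|_{\rm TV}\le\frac12\sqrt{\frac SN}\;\sum_{t<T}\ \inf_{h\in\mathcal H_t}\sqrt{1+\chi^2(\pi_t\,\|\,h)} .$$

Part (b) applies to Eq. 1 for any language model. Let $\varphi(x)\in\mathbb R^D$ be any representation of the prefix, such as a hidden layer. Apply Proposition 1(3) with $\nu=1$ and $\psi(x)=p_0(x)e^{\gamma R(x)}\varphi(x)$. Then $S=4D$, and the infimum includes every predictor

$$\hat\zeta(x)=\sum_l|\langle\theta_l,\varphi(x)\rangle| ,$$

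with any number of units and separate parameters at each depth. Golowich et al. (2026a) prove a bound of the same form for SMC with one *given* value function. HBS obtains it for the best member of this family, at the price of a factor $O(D)$ in width and of expanding every token. Note that these predictors model $\zeta$ itself, not $\log\zeta$.

## 4 The Complexity of Steering

We now show that hidden states supply the features required by Theorem 1(a). We then show which of our conditions cannot be removed.

### 4.1 Guarantees

**Theorem 2 (Covering Levels).** *In (a)–(c), suppose that each model $p_i$ has a state of dimension $d_i\le d$ and distortion $\kappa$. In each case below there is an allocation, computed from the states of the candidates, that covers $x\mapsto F(x)$ at every depth at the stated level.*

*(a) Products. For $F=\prod_ip_i^{\beta_i}$ on the common support, with real $\beta_i\ge0$,*
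$$S=\prod_i\kappa^{\beta_i}d_i^{\max(1,\beta_i)}.$$

*(b) Monotone rules. For an essentially monotone rule $\Phi$ of $m$ models,*
$$S=\Delta(\Phi)\,(2d\kappa)^\lambda\,\big(d(2L+1)\big)^m .$$

*(c) Contrast. For $F=p_0(p_+/p_-)^\gamma$ on the common support,*
$$S=2^\gamma\kappa^{1+2\gamma}\,d_0\,d_+^{\max(1,\gamma)}\,d_-(2L+2)^{d_--1}.$$

*(d) Signed states. Suppose instead that $p_i(xy)=\langle u^i(x),v^i(y)\rangle$ with vectors in $\mathbb R^{d_i}$ of arbitrary sign. For $F=\prod_ip_i^{k_i\nu}$, with positive integers $k_i$ and $0<\nu\le2$,*
$$S=4\prod_id_i^{k_i}.$$

The distortion $\kappa$ does not compound over the $T$ steps. Part (d) applies to general low-rank language models (Liu & Moitra, 2025). It includes every fixed product with positive rational exponents, and every real power $\beta>0$ of one model with $S=4d^{\lceil\beta/2\rceil}$. The proof of (c) does not use normalization, so $p_+$ and $p_-$ may be replaced by any two functions that have states and the same ratio.

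**Theorem 3 (Dichotomy).** *Fix a steering rule $\Phi$. The input consists of HMMs $p_1,\dots,p_m$ with nonempty common support.*

*(a) If $\Phi$ is essentially monotone, HBS samples the target to total variation error $\varepsilon$, and estimates $Z$ to relative error $\varepsilon$ with probability at least $3/4$. Its running time is polynomial in the input size and $1/\varepsilon$.*

*(b) Otherwise, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples the target to total variation error $1/2$ or estimates $Z$ within a factor of two. For product rules this holds even when all models have full support.*

**Consequences for HMMs.** Assume $\mathrm{NP}\ne\mathrm{RP}$. A fixed product $\prod_ip_i^{\beta_i}$ is then tractable exactly when no exponent is negative. Power sampling and contrastive steering therefore lie on opposite sides of the dichotomy, although their future corrections have the same form. Sequence-level classifier-free guidance, $p_0^{1-g}p_+^g$, is tractable for $0\le g\le1$ and hard for every rational $g>1$. Likewise, the Rényi divergence between two HMMs can be approximated additively at each rational order in $(0,1)$, and at no rational order above one.

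Taking $\beta=0$ in Theorem 2(a) recovers the approximation scheme of Arenas et al. (2021) for counting the length-$T$ words of a $d$-state nondeterministic automaton. Over a binary alphabet, HBS uses $O(d^3T^2/\varepsilon^2)$ arithmetic operations for this task.

### 4.2 Lower Bounds and Analysis

**Effect of the negative context.** Theorem 3 leaves open whether bounded rewards and balance make Eq. 1 tractable. They do not, and even a constant fraction of the optimal objective is out of reach.

**Theorem 4 (Hardness of Contrastive Steering).** *Fix a rational $\alpha>0$, and let $p_0,p_+,p_-$ be HMMs.*

*(a) For every $r_{\max}>0$ there is $c>0$ with the following property. Consider balanced instances with $|r_t|\le r_{\max}$ and $\max J\ge cT$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time decoder attains $J\ge2$ on all such instances with large $T$. Nor does any sample their targets to total variation error $1/2$.*

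*(b) Assume the randomized exponential time hypothesis. There is $c'>0$ such that, for every sufficiently large fixed $k$, no algorithm samples the target to total variation error $1/2$ in time $O(T^{c'k})$ on all instances with $d_0=2$, $d_+=1$, $d_-=2k$, $L=O(T)$ and $|r_t|\le\log\frac32$.*

For the instances in (b), Theorem 2(c) gives time $T^{O(d_-)}$. The optimal exponent is therefore $\Theta(d_-)$ under this hypothesis.

**Effect of access to the state.** The beam score of Tan et al. depends only on next-token probabilities. No decoder restricted to this information can replace HBS, whatever lookahead it uses.

**Proposition 2 (Next-Token Probabilities Do Not Suffice).** *Fix $\beta>0$ with $\beta\ne1$. Suppose an algorithm samples $p^\beta$ to total variation error $1/2$ for all two-state HMMs, using only next-token probabilities at prefixes of its choice. Then it needs $2^{\Omega(T)}$ queries in the worst case.*

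HBS samples the same targets with $O(T/\varepsilon)$ beams.

## 5 Related Work

**Inference-Time Sampling.** Ji et al. (2026) and Nguyen et al. (2026) study the future correction for power sampling, and Tan et al. (2026) derive it for contrastive rewards. Azizi et al. (2026) apply SMC to power targets, and Kurennoy et al. (2026) study Monte Carlo corrections for products of policies. The guarantees of Rohatgi et al. (2025), Zhu & Lu (2026) and Golowich et al. (2026a) depend on the accuracy of a value function supplied to the decoder. Golowich et al. (2026b) exploit a known class of targets, but they also assume an oracle that approximates the true prefix masses. HBS needs no such oracle. Pointwise bounds like that of Theorem 1(a) are known for standard SMC (Huggins & Roy, 2019). Proposition 2 uses the usual hidden-prefix argument, as in Zhu & Lu (2026).

**Allocating Samples.** Eq. 3 is the sensitivity condition of Langberg & Schulman (2010). Proposition 1 adapts mixture importance sampling (Owen & Zhou, 2000), the union estimator of Karp & Luby (1983), and Lewis weights (Lewis, 1978; Cohen & Peng, 2015). Keeping representatives of each stratum or automaton state appears in tree-size estimation (Chen, 1992) and in constrained beam search (Anderson et al., 2017). The closest algorithmic precedent is the work of Arenas et al. (2021), accelerated by Meel & de Colnet (2025), which maintains samples for every state of a nondeterministic automaton. Those algorithms count the support of a model. Our step is to apply the sensitivity condition to the unknown future correction, which makes nonlinear functions of the likelihood accessible.

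**Tractable Models.** HMMs provide exact lookahead for logical constraints (Zhang et al., 2023). Vergari et al. (2021) classify exact operations on probabilistic circuits and show that real powers are hard in general. Theorem 3 concerns approximation, where the sign of the exponent becomes decisive. Pachet & Roy (2026) prove hardness of exact inference for general succinct autoregressive models. Representing violated clauses by an automaton goes back to Stockmeyer & Meyer (1973), and Cortes et al. (2008) prove hardness of relative entropy between probabilistic automata. Theorem 4 shows that hardness persists under bounded rewards and balance.

## 6 Conclusion and Future Work

A beam search can account for the future correction without estimating it, provided that its allocation covers every possible continuation. For HMMs this gives a polynomial-time sampler for every fixed essentially monotone rule, and all other rules are NP-hard. In test-time self-distillation, the exponential cost comes from dividing by the negative-context likelihood.

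Our results are theoretical. We have not measured how well the representations of trained transformers predict $\zeta$, which determines the strength of Theorem 1(b) in practice. We also leave open whether Theorem 3(a) extends to signed states for all monotone rules, and whether the factor $T$ in the width can be reduced.

## A Proofs

### Proof of Proposition 1

**Part 1.** Both sides of Eq. 3 are linear in $h$.

**Part 2.** Let $I=\{j:\langle w,\phi_j\rangle>0\}$. For $j\notin I$, the function $w\phi_j$ vanishes. The first inequality in Eq. 4 gives $\theta_j\langle w,\phi_j\rangle\le\langle w,h\rangle$. The second then gives

$$w(x)h(x)\le K\sum_{j\in I}\theta_j\langle w,\phi_j\rangle\,\frac{w(x)\phi_j(x)}{\langle w,\phi_j\rangle}\le K\langle w,h\rangle\,D\rho_w(x).$$

**Part 3.** We use the following fact (Lewis, 1978; Cohen & Peng, 2015). For $0<\nu\le2$ and finitely many nonzero vectors $b_x\in\mathbb R^D$, there are positive numbers $\tau_x$ with

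$$\tau_x^{2/\nu}=b_x^\top B^{+}b_x,\qquad B=\sum_x\tau_x^{1-2/\nu}b_xb_x^\top,$$

where $B^+$ is the pseudoinverse. They can be approximated within a factor of two in polynomial time.

Apply this fact to the nonzero vectors $b_x=w(x)^{1/\nu}\psi(x)$. If there are none, any allocation works. We have $\sum_x\tau_x=\operatorname{tr}(B^+B)\le D$. Taking $\rho_w$ proportional to the approximations gives $\rho_w(x)\ge\tau_x/(4D)$.

Let $\mu=\max_x|\langle\theta,b_x\rangle|^\nu/\tau_x$, and assume $\mu>0$. Cauchy–Schwarz gives $\langle\theta,b_x\rangle^2\le\tau_x^{2/\nu}\,\theta^\top B\theta$. Since $2/\nu\ge1$,

$$\mu^{2/\nu}\le\theta^\top B\theta=\sum_x\tau_x\left(\frac{|\langle\theta,b_x\rangle|^\nu}{\tau_x}\right)^{2/\nu}\le\mu^{2/\nu-1}\sum_x|\langle\theta,b_x\rangle|^\nu .$$

For $h=|\langle\theta,\psi\rangle|^\nu$ this says $\mu\le\langle w,h\rangle$. Hence $w(x)h(x)\le\tau_x\mu\le4D\rho_w(x)\langle w,h\rangle$. ∎

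### Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given $w_1,\dots,w_t$. Put $M_t=\langle w_t,F\rangle$, so that $M_1=Z$ and $M_T=\hat Z$. Let $X_1,\dots,X_N$ be the draws from $\rho=\rho_{w_t}$. Since $F(x)=\sum_bF(xb)$,

$$M_{t+1}=\frac1N\sum_{i=1}^N\frac{w_t(X_i)F(X_i)}{\rho(X_i)}.\tag{5}$$

Also $\mathbb E_t[w_{t+1}(xb)]=w_t(x)\mathbf 1\{\rho(x)>0\}$. Therefore $\mathbb E[w_t(x)]\le1$ for every $x$.

In both parts we will have, at each depth, a covered function that is positive wherever $F$ is positive. By Eq. 3, $\rho(x)>0$ whenever $w_t(x)F(x)>0$. Consequently

$$\mathbb E_t[M_{t+1}]=M_t,\qquad \mathbb E[w_T(a)]=1\ \text{ whenever }F(a)>0.\tag{6}$$

**Part (a).** Fix $a$ with $F(a)>0$, and let $W_t=w_t(a_{\le t})$. If $W_t=0$ then $W_{t+1}=0$. Otherwise, with $x=a_{\le t}$,

$$W_{t+1}=\frac1N\sum_i\mathbf 1\{X_i=x\}\frac{W_t}{\rho(x)} .$$

Multiply this by Eq. 5, and separate the pairs of distinct draws from the pairs of equal draws. This gives

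$$\mathbb E_t[W_{t+1}M_{t+1}]=\frac{N-1}{N}W_tM_t+\frac{W_t}{N}\cdot\frac{w_t(x)F(x)}{\rho(x)}\le\Big(1+\frac SN\Big)W_tM_t,$$

where the last step is Eq. 3. Hence $\mathbb E[W_T\hat Z]\le e^{ST/N}Z$. Multiplying by $F(a)$ and summing over $a$ proves the bound on $\mathbb E\hat Z^2$.

By Cauchy–Schwarz and Eq. 6,

$$\hat\pi(a)\ge F(a)\,\mathbb E\Big[\frac{W_T}{\hat Z};\,W_T>0\Big]\ge F(a)\frac{(\mathbb EW_T)^2}{\mathbb E[W_T\hat Z]}\ge e^{-ST/N}\pi(a).$$

Thus the total variation error is at most $1-e^{-ST/N}\le ST/N$. If $N\ge8ST/\varepsilon^2$, then $\operatorname{Var}\hat Z\le\varepsilon^2Z^2/4$, and Chebyshev's inequality gives the last claim.

**Part (b).** Choose $h_t\in\mathcal H_t$ with $\chi^2(\pi_t\|h_t)<\infty$ for each $t<T$. If this is impossible, the claim is trivial. By Eqs. 5 and 3, the conditional variance of $M_{t+1}$ is at most

$$\frac1N\sum_{x:\,w_t(x)F(x)>0}\frac{w_t(x)^2F(x)^2}{\rho(x)}\le\frac SN\,\langle w_t,h_t\rangle\,\langle w_t,F^2/h_t\rangle ,$$

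where $F^2/h_t$ is zero wherever $F$ is zero. Take square roots and expectations, and use Cauchy–Schwarz with $\mathbb E[w_t(x)]\le1$. This gives

$$\mathbb E|M_{t+1}-M_t|\le\sqrt{\frac SN}\Big(\sum_x\frac{F(x)^2}{h_t(x)}\Big)^{1/2}=Z\sqrt{\frac SN\big(1+\chi^2(\pi_t\|h_t)\big)} .$$

The measure $a\mapsto\mathbb E[w_T(a)F(a)/\max(\hat Z,Z)]$ lies below $\hat\pi$. By Eq. 6 it also lies below $\pi$. Its total mass is $\mathbb E\min(1,\hat Z/Z)=1-\mathbb E|\hat Z-Z|/(2Z)$. Hence $\|\hat\pi-\pi\|_{\rm TV}\le\mathbb E|\hat Z-Z|/(2Z)$, and summing over $t$ finishes the proof. ∎

### Proof of Theorem 2

By Proposition 1(1), it suffices to cover $h(x)=F(xy)$ for each fixed suffix $y$, using features that do not depend on $y$. In (a)–(c) we verify Eq. 4.

**Part (a).** For $j=(j_1,\dots,j_m)$ set

$$\phi_j(x)=\prod_iu^i_{j_i}(x)^{\beta_i},\qquad\theta_j=\prod_iv^i_{j_i}(y)^{\beta_i},$$

with the convention $0^0=0$. There are $\prod_id_i$ features. For nonnegative numbers $z_1,\dots,z_d$,

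$$\max_jz_j^\beta\le\Big(\sum_jz_j\Big)^\beta\le d^{\max(0,\beta-1)}\sum_jz_j^\beta .\tag{7}$$

Combining this with Eq. 2 for each model gives Eq. 4 with $K=\prod_i\kappa^{\beta_i}d_i^{\max(0,\beta_i-1)}$.

**Part (b).** For $j=(j_1,\dots,j_m)$ and $l\in\{-L,\dots,L\}^m$, let $\phi_{j,l}$ be the indicator of

$$U_{j,l}=\{x\in\mathcal V^t:\ u^i_{j_i}(x)\ge2^{l_i}\text{ for all }i\}.$$

There are at most $(d(2L+1))^m$ features. Let $\theta_{j,l}$ be the minimum of $h$ on $U_{j,l}$, or zero if the set is empty. The first inequality in Eq. 4 holds by definition.

For the second, let $h(x)>0$. Choose $j_i$ to maximize $u^i_{j_i}(x)v^i_{j_i}(y)$, and put $l_i=\lfloor\log_2u^i_{j_i}(x)\rfloor$. Then $x\in U_{j,l}$. Every $x'\in U_{j,l}$ satisfies

$$p_i(x'y)\ge u^i_{j_i}(x')\,v^i_{j_i}(y)\ge\frac{p_i(xy)}{2d\kappa}\qquad\text{for all }i.$$

Write $p=(p_1,\dots,p_m)$. The definitions of $\lambda$ and $\Delta$ give

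$$h(x)\le(2d\kappa)^\lambda\,\Phi\Big(\frac{p(xy)}{2d\kappa}\Big)\le(2d\kappa)^\lambda\Delta(\Phi)\,h(x').$$

Minimizing over $x'$ proves Eq. 4 with $K=(2d\kappa)^\lambda\Delta(\Phi)$.

**Part (c).** Let $\sigma(x)=\max_lu^-_l(x)$. When $\sigma(x)>0$, define the *pattern* $c(x)$ by

$$c_l(x)=\lfloor\log_2(u^-_l(x)/\sigma(x))\rfloor\in\{-\infty,-2L,\dots,0\}.$$

At least one coordinate is zero, so there are at most $d_-(2L+2)^{d_--1}$ patterns. Put $b_c=\sum_l2^{c_l}v^-_l(y)$. For a prefix with pattern $c$, Eq. 2 gives

$$\sigma(x)b_c\le p_-(xy)\le2\kappa\,\sigma(x)b_c .$$

Define

$$\phi_{j,k,c}(x)=u^0_j(x)\left(\frac{u^+_k(x)}{\sigma(x)}\right)^{\gamma}\mathbf 1\{c(x)=c\},\qquad\theta_{j,k,c}=v^0_j(y)\left(\frac{v^+_k(y)}{2\kappa b_c}\right)^{\gamma}.$$

Set the feature to zero if $\sigma(x)=0$, and the coefficient to zero if $b_c=0$. In both cases $h(x)=0$ for the prefixes concerned. Applying Eqs. 2 and 7 to $p_0$ and $p_+$ gives Eq. 4 with $K=(2\kappa)^\gamma\kappa^{1+\gamma}d_+^{\max(0,\gamma-1)}$.

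**Part (d).** We have $h(x)=|\langle\theta,\psi(x)\rangle|^\nu$, where $\psi(x)=\bigotimes_iu^i(x)^{\otimes k_i}$ and $\theta=\bigotimes_iv^i(y)^{\otimes k_i}$. Apply Proposition 1(3). ∎

### Proof of Theorem 3

**Part (a).** For HMMs, the level and the number of features in Theorem 2(b) are polynomial in the input size. Theorem 1(a) therefore gives a polynomial width.

It remains to control bit lengths. If there are $Q\le N|\mathcal V|$ candidates, replace $\rho(x)$ by the distribution proportional to the integers $\lceil Q\rho(x)\rceil$. These sum to at most $2Q$, so the covering level at most doubles. Each step then multiplies a weight by a ratio of polynomially bounded integers. Finally, it suffices to evaluate $\Phi$ on complete responses to relative error a small multiple of $\varepsilon$.

**Part (b).** Define $\Psi(s_1,\dots,s_m)$ from the expression for $\Phi$ as follows. Replace $u_i$ by $s_i$, constants by zero, products by sums, powers by scalar multiples, and sums by maxima. Keep maxima and minima. By induction, $\Psi$ is continuous and positively homogeneous, and

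$$\log_2\Phi(2^{s_1},\dots,2^{s_m})=\Psi(s)+O(1)$$

uniformly in $s$. Since $\Delta(\Phi)=\infty$, there are $s\le s'\le0$ with $\Psi(s)>\Psi(s')$. By continuity and homogeneity, we may take both to be integer vectors with all entries at most $-1$.

Take a 3-CNF formula with $n$ variables and $C$ clauses. Let $z(b)$ be the number of clauses violated by $b\in\{0,1\}^n$. For an integer $\Lambda\ge n+\log_2(C+1)$, set

$$p_i(b)=2^{\Lambda s_i}+z(b)\,2^{\Lambda s'_i}.$$

This function has a nonnegative matrix representation with $C+1$ states. One state carries the constant term. Each clause has a state that survives as long as the tokens are consistent with violating it. The total mass of $p_i$ is at most one.

If $z(b)=0$, then $\log_2F(b)=\Lambda\Psi(s)+O(1)$. Otherwise $p_i(b)/2^{\Lambda s'_i}\in[1,C+1]$ for every $i$, so

$$\log_2F(b)\le\Lambda\Psi(s')+\lambda\log_2(C+1)+O(1).$$

For a suitable $\Lambda=O(n+\log C)$, the known weight of one satisfying assignment is therefore at least eight times the total weight of all other assignments that violate the formula.

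We now normalize the models. If $m\ge2$, give the missing mass of $p_i$ to a response made of a token that only $p_i$ uses. This takes one more state and leaves $F$ unchanged. If $m=1$, or if $\Phi$ is a product rule, then $\Psi$ is linear on the negative orthant. In that case divide each $p_i$ by its total mass. This preserves full support and changes ratios of weights by at most a constant factor, which a larger $\Lambda$ absorbs.

For a satisfiable formula, a sampler with error $1/2$ returns a satisfying assignment with probability at least $8/9-1/2$. An estimate of $Z$ within a factor of two also decides satisfiability. Either algorithm gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

### Proof of Theorem 4

**Part (a).** The reward will be the payoff of a fair game. Its stakes are constant after a satisfying assignment and negligible after any other assignment.

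*Constants.* Fix a rational $\mu\in(1,e^{r_{\max}}]$. Let $P_H$ be the probability that $H^2$ fair signs sum to $H$. Stirling's formula gives $P_H=\Theta(1/H)$, so we can fix $H$ with $P_H\,\mu^{\gamma H}\ge2$. Put $G=H+H^2$.

*The game.* Take a formula with $n$ variables and $C$ clauses, and define $z$ as above. The vocabulary is $\{0,1,\#\}$, and $p_0$ emits independent fair bits. A response consists of an assignment $b$ followed by $2n$ rounds of $H^2$ bits, read as signs. Thus $T=n(1+2H^2)$.

A round is *won* if its signs sum to $H$. The game state $g$ records the current round $j$ and the running sum $\sigma$ in that round. At the end of the first round that is not won, the state is frozen.

For $0\le j\le2n$, let $\ell_j(z)=z+\mu^{j-2n}/G$. We will construct $p_\pm$ so that, in state $(j,\sigma)$, the ratio of their prefix probabilities is

$$\left(\frac{\ell_{j-1}(z)}{\ell_0(z)}\right)^{H}\left(\frac{\ell_j(z)}{\ell_{j-1}(z)}\right)^{\sigma},\qquad z=z(b).\tag{8}$$

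The values at $(j,H)$ and $(j+1,0)$ agree, so the ratio is unchanged when a new round starts.

Write Eq. 8 as $Q_g^+(z)/Q_g^-(z)$, where each $Q^\pm_g$ is a product of exactly $G$ factors $\ell_i$. This is achieved by padding both with copies of $\ell_0$. Then $Q_g^\pm(z)=\sum_{k=0}^Gq^\pm_{g,k}z^k$, and all coefficients are positive. In the initial state $g_0$, both polynomials equal $\ell_0^G$.

*The models.* Both models first choose $k\le G$, a $k$-tuple of clauses, and an assignment $b$. The choice has probability proportional to $q^\pm_{g_0,k}$ if $b$ violates every clause in the tuple, and zero otherwise. Given the tuple, $b$ is uniform on a subcube, so this phase is an HMM with $O(C^G)$ states. Summing over tuples, the pair $(k,b)$ has probability proportional to $q^\pm_{g_0,k}z(b)^k$.

Afterwards the hidden state is $(k,g)$. Model $p_\pm$ emits each bit with probability $\tau q^\pm_{g',k}/q^\pm_{g,k}$, where $g'$ is the game state that this bit produces. It emits $\#$ with the remaining probability, and emits only fair bits after a $\#$. Choose the rational $\tau>0$, the same for both models, so small that the remaining probability is always at least $1/\mu$. All numbers have polynomial bit length.

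For a bit string $x$ leading to state $g$, the emission probabilities telescope. We obtain

$$p_\pm(bx)=\frac{\tau^{|x|}\,Q^\pm_g(z(b))}{\sum_{b'}\ell_0(z(b'))^G},$$

which proves Eq. 8.

*Bounded and balanced rewards.* During an active round $j$, the two bits have rewards $\pm\log(\ell_j/\ell_{j-1})$, and $1\le\ell_j/\ell_{j-1}\le\mu$. At all other times their rewards are zero. Wherever $\#$ is allowed, its probability lies in $[1/\mu,1]$ under both models, and it has probability zero under $p_0$. Hence $|r_t|\le r_{\max}$, and the contexts are balanced.

*The gap.* If $z\ge1$, every $\ell_i(z)$ lies in $[z,z(1+1/G)]$. Hence $R\le1$ on every response in the support of $p_0$ whose assignment violates the formula. If $z=0$ and all rounds are won, then $e^R=\mu^{2nH}$. For a satisfiable formula, therefore,

$$Z\ge2^{-n}\big(P_H\,\mu^{\gamma H}\big)^{2n}\ge2^n .$$

This gives $\max J\ge cT$ with $c=\alpha\log2/(1+2H^2)$.

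A decoder with $J\ge2$ is supported where $p_0$ is, and it has $\mathbb E[R]\ge2$. Since $R\le Tr_{\max}$, it outputs a satisfying assignment with probability at least $1/(Tr_{\max})$. Repeating it gives $\mathrm{NP}=\mathrm{RP}$. The target gives violating assignments mass at most $e^\gamma2^{-n}$, so a sampler has the same consequence.

**Part (b).** The hypothesis states that, for some $\delta_0>0$, 3-SAT on $n$ variables has no randomized algorithm with running time $O(2^{\delta_0n})$. Combine it with the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction to one-in-three SAT (Schaefer, 1978). It follows that, for some $\delta>0$, one-in-three SAT with $C$ clauses has no randomized algorithm with running time $O(2^{\delta C})$.

Take such an instance, with $n\le3C$ variables. Split its clauses into $k$ groups of size at most $\lceil C/k\rceil$, and put $B=4^{\lceil C/k\rceil}$. Let $t_{j,l}(b)$ be the number of true literals in clause $l=0,1,\dots$ of group $j$. Define

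$$G_j(b)=\sum_l4^l\big(t_{j,l}(b)-1\big)=g_{j0}+\sum_{i=1}^ng_{ji}b_i .$$

The coefficients are integers of absolute value at most $B$. The digits $t_{j,l}-1$ lie in $\{-1,0,1,2\}$, and no nonzero digit is divisible by four. Hence $b$ is a solution exactly when every $G_j(b)$ vanishes.

Let $\Lambda=\lceil(n+2)/\gamma+\log_2(2k)\rceil$ and $T=n\Lambda B$. The base model draws $n$ fair bits and repeats each one in a block of length $\Lambda B$. This takes two states. The positive model is uniform on $\{0,1\}^T$.

Set $e_{jt}=\operatorname{sign}(g_{ji})$ at the first $\Lambda|g_{ji}|$ positions $t$ of block $i$, and $e_{jt}=0$ elsewhere. Define

$$p_-(a)\ \propto\ \sum_{j=1}^k\ \sum_{\eta=\pm1}2^{\eta\Lambda g_{j0}}\prod_{t=1}^T2^{\eta e_{jt}a_t}.$$

This is a mixture of $2k$ product distributions with token probabilities in $\{\frac13,\frac12,\frac23\}$. Its next-token probabilities therefore lie in $[\frac13,\frac23]$, so $|r_t|\le\log\frac32$. The mixture weights have $O(T)$ bits, so $L=O(T)$.

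On the support of $p_0$, the displayed sum equals $\sum_j(2^{\Lambda G_j(b)}+2^{-\Lambda G_j(b)})$. This is $2k$ at a solution and at least $2^\Lambda$ elsewhere. By the choice of $\Lambda$,

$$2^n2^{-\gamma\Lambda}\le\tfrac14(2k)^{-\gamma}.$$

If solutions exist, they have target mass at least $4/5$. A sampler with error $1/2$ then finds one with probability at least $3/10$.

We have $T=O(C^24^{C/k})$, and the instance can be built in time $O(T^{A})$ for an absolute constant $A$. Take $c'=\delta/4$ and $k\ge A/c'$. A sampler running in time $O(T^{c'k})$ would solve one-in-three SAT in time $2^{\delta C/2}\operatorname{poly}(C)$, a contradiction. ∎

### Proof of Proposition 2

Let $f(\mu)=\mu^\beta+(1-\mu)^\beta$. Since $\beta\notin\{0,1\}$, we can order $\{\mu_0,\mu_1\}=\{\frac12,\frac13\}$ so that $f(\mu_1)>f(\mu_0)$.

Choose a key uniformly from $\{0,1\}^n$. The model first emits $n$ fair bits. It then emits independent Bernoulli($\mu_1$) bits if these matched the key, and Bernoulli($\mu_0$) bits otherwise. Two states suffice, recording whether the prefix still matches. Choose $n=\Theta(T)$ such that $(f(\mu_1)/f(\mu_0))^{T-n}\ge3\cdot2^n$. Then responses that begin with the key have target mass at least $3/4$.

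Until an algorithm queries a prefix that begins with the key, its answers do not depend on the key. With $Q$ queries and one output, it therefore returns a response beginning with the key with probability at most $(Q+1)2^{-n}$, averaged over the key. Total variation error $1/2$ requires this probability to be at least $1/4$. Hence $Q\ge2^{n-2}-1$. ∎
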